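# The Limits of Discounting in Delegated Pandora's Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the free-agent model of delegated Pandora's box, introduced by Bechtel, Dughmi, and Patel, an agent searches for a feasible set of elements and a principal pays for the search. The delegation gap with discount $\delta$ compares the principal's delegated utility, when costs are multiplied by $1-\delta$, with their utility from searching alone at full cost. We prove three tight bounds on this gap. Each holds both for deterministic mechanisms and for single-proposal lottery mechanisms in which only the drawn solution is verified.

First, for every fixed $0<\delta<1/2$, the gap for downward-closed constraints of rank $r$ is $\Theta(1/r)$, even if the two players have identical values. This contrasts with the constant gap known when search is free. Second, for $k$-uniform matroids the gap is $(1+o(1))\lambda/k$ as $\delta\to0$, uniformly in $k$, where $\Pr[\mathrm{Poisson}(\lambda)\ge k]=\delta$. Thus the previous guarantee of $\delta$ is asymptotically optimal for $k=1$, while a discount exponentially small in $k$ already gives a constant gap. Third, with no discount, the gap for choosing one of $n$ elements is exactly $1/n$.

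## 1 Introduction

Consider a firm (the *principal*) that asks a recruiter (the *agent*) to assemble a team and reimburses every interview. The firm can commit in advance to the teams it will accept, but it cannot tell the recruiter when to stop. The recruiter keeps interviewing as long as an acceptable team that they prefer might still turn up. How much cheaper must the recruiter's interviews be for this arrangement to compete with hiring in-house?

Bechtel, Dughmi, and Patel [6] formalize this as the *free-agent model* of delegated Pandora's box. They measure the *delegation gap*: the worst-case ratio between the principal's delegated utility, with costs discounted by a fraction $\delta$, and their non-delegated utility at full cost. They obtain a gap of at least $\delta$ for uniform matroids when $\delta\le1/2$, and constant gaps for matroids, matchings, and knapsacks with larger constant discounts. Their impossibility results for this model all assume $\delta=0$. They ask whether other downward-closed constraints can be handled, what happens at smaller discounts, and whether general lotteries are more powerful.

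### Our Results

Our impossibility results apply to arbitrary menus of lotteries over solutions, as defined in Section 3. They hold even if the principal knows the agent's value distributions and ties are broken in the principal's favor. The matching mechanisms are deterministic and ignore the agent's values.

**General constraints (Theorem 6.1).** For $0<\delta<1/2$, the gap for downward-closed constraints of rank at most $r$ lies between
$$\frac{\delta(1-\delta)}{r}\qquad\text{and}\qquad O\!\left(\frac{1}{(1/2-\delta)^4\,r}\right).$$
The guarantee on the left comes from accepting at most one element. For fixed $\delta$ in this range, no mechanism improves on that by more than a constant factor in the worst case. In the hard instances the two players value every outcome identically, so the loss comes entirely from who pays for the search. We do not resolve the range $1/2\le\delta<1$.

**Uniform matroids (Theorem 5.1).** Let $\lambda_k(\delta)$ be the mean of a Poisson variable that is at least $k$ with probability $\delta$. As $\delta\to0$, the gap for $k$-uniform matroids is $(1+o(1))\lambda_k(\delta)/k$, uniformly in $k$. Standard Poisson estimates give three consequences.

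- For $k=1$ the gap is $(1+o(1))\delta$, so the guarantee of [6] has the right leading constant. The impossibility carries over to general matroids, matchings, and knapsacks, all of which contain this case.
- For fixed $k$ the gap is $(1+o(1))(k!\,\delta)^{1/k}/k$. For $k\ge2$ this is polynomially larger than the guarantee of [6].
- For $\delta=e^{-ck}$ with $c>0$ fixed, the gap converges as $k\to\infty$ to the root $b\in(0,1)$ of $b-1-\ln b=c$.

**No discount (Proposition 5.7).** For the $1$-uniform matroid on $n$ elements with $\delta=0$, the gap is exactly $1/n$. The previous bound was $O(n^{-1/4})$ and covered only a restricted class of lotteries.

All three impossibility results use one construction. Part of each element's expected value lies in a very rare *prize*, which the principal cannot afford to refuse. The agent must probe every element whose prize would be accepted. Since the agent can hide what they have found, finding more essentially never makes a prize unacceptable. Profitable search is therefore nearly monotone: successes can extend it but cannot end it. We show that such a search overshoots a cardinality constraint as badly as a Poisson count does, and that it cannot efficiently follow a long path in a tree.

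### Additional Discussion of Related Work

Kleinberg and Kleinberg [15] introduced approximation guarantees for delegated search. They built on the model of Armstrong and Vickers [3], in which the agent can hide options but cannot invent them. Bechtel and Dughmi [5] added combinatorial constraints and lotteries.

When search is free and the agent's values are positive, Banihashem, Hajiaghayi, Krysta, and Shin [4] proved a constant gap for every downward-closed constraint. Abdi, Banihashem, Hajiaghayi, and Mittal raised the constant to $29/70$ [1] and obtained the optimal $1/2$ for matroids [2]. Theorem 6.1 shows that no constant survives for general constraints once the principal bears a fixed share, greater than one half, of the original search cost and the agent bears none.

Our mechanism is the threshold mechanism of [6, Proposition 5.1] with a sharper analysis. As in [13], we choose the threshold by the expected number of values above it. Paths in a tree are a familiar hard constraint from the study of adaptivity gaps [10]. Our comparison of influences with query counts follows the idea of O'Donnell and Servedio [16], using the relative entropy of transcripts as in Dewan and Muirhead [9]. Our Poisson comparison adapts the size-biasing and thinning arguments of Daly, Lefèvre, and Utev [8] and Daly [7]. A different model, in which the principal pays to inspect the agent's report, is studied in [11].

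## 2 Preliminaries

### 2.1 Pandora's Box

An instance has a set $E$ of $n$ elements and a downward-closed family $\mathcal I\subseteq2^E$ containing all singletons. Its *rank* $r$ is the largest size of a feasible set. Element $i$ has an independent value $X_i\ge0$ with finite mean, which is revealed by probing $i$ at cost $c_i\ge0$. The searcher probes adaptively and selects a feasible set of probed elements. We write $\mathrm{OPT}$ for the optimal expected value minus cost.

As in [6], we assume $\mathbb E X_i>c_i$. The *cap value* $\tau_i>0$ of Weitzman [18] solves $\mathbb E(X_i-\tau_i)_+=c_i$, with $\tau_i=\infty$ if $c_i=0$. Let $Z_i=\min\{X_i,\tau_i\}$. Singla [17] shows that
$$\mathrm{OPT}\le\mathbb E\max_{S\in\mathcal I}\sum_{i\in S}Z_i.\tag{1}$$

### 2.2 Probabilistic Tools

We write $\Pi_\lambda$ for a Poisson variable of mean $\lambda$. Let $A\subseteq E$ contain each element independently with probability $p$. We use the following standard facts.

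- **Harris's inequality [12].** If $f$ and $g$ are increasing, then $\mathbb E[f(A)g(A)]\ge\mathbb Ef(A)\cdot\mathbb Eg(A)$.
- **The Margulis–Russo formula.** For any function $G$, we have $\frac{d}{dp}\mathbb E\,G(A)=\sum_i\mathbb E[G(A\cup i)-G(A\setminus i)]$.
- **Relative entropy.** For distributions $\pi,\pi'$ on a finite set, $\sum_z(\sqrt{\pi(z)}-\sqrt{\pi'(z)})^2\le\mathrm{KL}(\pi\|\pi')$. For Bernoulli distributions, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$.
- **Hoeffding's comparison [14].** If $W$ is a sum of $\ell$ independent Bernoulli variables and $k$ is an integer with $\mathbb EW\le k-1$, then $\Pr[W\ge k]\le\Pr[\mathrm{Bin}(\ell,\mathbb EW/\ell)\ge k]$. Padding with zeros and letting $\ell\to\infty$ gives $\Pr[W\ge k]\le\Pr[\Pi_{\mathbb EW}\ge k]$.

## 3 Delegation Model

Each element now has a pair $(X_i,Y_i)$ of nonnegative values, for the principal and the agent respectively. The pairs are independent, and their distributions are common knowledge. An *outcome* is a triple $(i,x,y)$, and a *solution* is a set of outcomes of distinct elements that form a feasible set.

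### 3.1 Mechanisms

A *lottery mechanism* is a menu of distributions over solutions. We take the menu to be closed, so that best responses exist. The game proceeds as follows.

1. The principal commits to a menu.
2. The agent probes adaptively, and then proposes a lottery from the menu or the empty solution.
3. A solution is drawn from that lottery. It is implemented if the agent has observed all its outcomes. Otherwise nothing is implemented.

Thus, as in [5], only the drawn solution is verified, and acceptance cannot otherwise depend on the agent's probes. A mechanism is *deterministic* if all its lotteries are point masses. The binary lottery mechanisms of [6], whose lotteries mix one solution with the empty solution, are another special case.

The agent receives their total value for the implemented solution and pays nothing. The principal receives their total value for it and pays $(1-\delta)c_i$ for each probed element $i$. The agent plays a best response, breaking ties in the principal's favor. We write $\mathrm{DEL}$ for the principal's expected utility.

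The model of [6] also requires $\mathbb EY_i>c_i$. Scaling all of a free agent's values by a positive constant does not change their behavior, so this can be arranged whenever all $\mathbb EY_i$ are positive.

### 3.2 Delegation Gap

The *delegation gap* of a family of instances is the infimum over instances of the supremum over mechanisms of $\mathrm{DEL}/\mathrm{OPT}$. Here $\mathrm{OPT}$ uses the undiscounted costs. There is one gap for deterministic mechanisms and one for lottery mechanisms. Our guarantees use deterministic mechanisms and our impossibility results allow lotteries, so every bound below applies to both.

## 4 Instances with Rare Prizes

Fix a constraint of rank $r$, a probability $p\in(0,1/2]$, and numbers $u,v>0$ and $w\ge0$ with $u+v+w>1$. For small $\theta>0$, give every element the following distribution.

| Outcome | Probability | $X_i$ | $Y_i$ |
|---|---|---|---|
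| ordinary | $p$ | $u$ | $u$ |
| prize | $\theta p$ | $v/\theta$ | $v/\theta$ |
| dud | $\theta p$ | $w/\theta$ | $0$ |
| null | otherwise | $0$ | $0$ |

Prizes and duds are called *rare*. A dud is valuable to the principal but worthless to the agent. When $w=0$ we omit duds, and then $Y_i=X_i$. Every element costs $p(u+v+w-1)$, so its discounted cost is $p\kappa$, where
$$\kappa=(1-\delta)(u+v+w-1).$$

We always choose $\theta$ last. Constants in $O(\theta)$ may depend on the other parameters, but never on the mechanism.

We identify a set $A\subseteq E$ with the realization in which the elements of $A$ are ordinary and all others are null. Unless stated otherwise, expectations of functions of $A$ are taken with each element in $A$ independently with probability $p$.

**Lemma 4.1.** *Consider a probing strategy such that, on every realization $A$, the ordinary elements it finds form a feasible set. If this set has expected size $m$, then $\mathrm{OPT}\ge m-O(\theta)$.*

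*Proof.* Follow the strategy and select every ordinary element found, except that if a rare outcome appears, stop and select it alone. The expected number of probes is $m/p+O(\theta)$, and each probe yields expected value $p(v+w)$ from rare outcomes. The utility is therefore at least $um+(v+w)m-(u+v+w-1)m-O(\theta)$. ∎

Now fix a lottery mechanism and a best response. We may assume that the response is pure, since a mixed best response is a mixture of pure ones. Define the following quantities.

- $Q(A)$ is the set of elements probed on $A$, and $N(A)=|A\cap Q(A)|$.
- $\rho(A)$ is the expected number of ordinary outcomes implemented on $A$. It is at most the largest size of a feasible subset of $A\cap Q(A)$.
- $a_j(A)$ measures the acceptability of a prize at $j$. Change the outcome of $j$ in the realization $A$ to a prize. Then $a_j(A)$ is the maximum, over lotteries in the menu, of the probability that the drawn solution contains this prize and has only true outcomes.
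- $F(A)=\sum_{j\in A}a_j(A)$.

Neither $a_j(A)$ nor the event $j\in Q(A)$ depends on whether $j\in A$. Hence $\mathbb EN=p\,\mathbb E|Q|$ and $\mathbb EF=p\sum_j\mathbb Ea_j$. Set $\varepsilon=\theta ru/v$.

The next lemma contains all of our reasoning about incentives. Part (b) says that $a_j$ is nearly increasing. It need not be exactly increasing, because a solution may include a few null outcomes as evidence of failed probes.

**Lemma 4.2.**

*(a) If $j\notin Q(A)$, then $a_j(A)\le\varepsilon$. In particular, $F\le N+n\varepsilon$.*

*(b) For each $j$ and $A$ there are numbers $\beta^{j,A}_i\ge0$ with $\sum_i\beta_i^{j,A}\le r$ such that, for all $B\supseteq A$,*
$$a_j(B)\ge a_j(A)\Big(1-\sum_{i\in B\setminus A}\beta^{j,A}_i\Big).$$

*(c) The principal's utility satisfies*
$$\mathrm{DEL}\le\mathbb E\big[u\rho+vF+(w-\kappa)N-wp|Q|(\rho-r+1)_+\big]+wp(r^2+np)+O(\theta).$$

*Proof.* The agent can probe everything for free, and every realization has positive probability. So on every realization, a best response earns the largest payoff available to a fully informed agent.

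(a) Suppose $j\notin Q(A)$, and change $j$ to a prize. The agent still does not probe $j$, and earns at most $ru$. A fully informed agent earns at least $a_j(A)v/\theta$. Hence $a_j(A)\le\varepsilon$.

(b) We may assume $a_j(A)>0$. Take a lottery attaining $a_j(A)$, and condition on the drawn solution containing the prize and having only true outcomes. For $i\ne j$, let $\beta_i^{j,A}$ be the conditional probability that this solution contains an outcome of $i$. Let $\beta_j^{j,A}=0$. These numbers sum to at most $r$. When $A$ is replaced by $B$, the solution stays true unless it involves an element of $B\setminus A$ other than $j$. A union bound gives the claim.

(c) Realizations with two or more rare outcomes have total probability $O(\theta^2)$, so they contribute $O(\theta)$. On realizations with exactly one rare outcome, everything except the value of that outcome also contributes $O(\theta)$. Therefore
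$$\mathrm{DEL}\le\mathbb E\Big[u\rho-\kappa p|Q|+vp\sum_ja_j+wp\sum_jd_j\Big]+O(\theta),\tag{2}$$
where $d_j(A)$ is the probability that a dud at $j$ is implemented when the other elements are as in $A$. This proves the claim when $w=0$.

Suppose $w>0$. If $j\notin Q(A)$, then $d_j(A)=0$. Let $b_j$ be the probability that a solution drawn from the lottery proposed on $A$ involves $j$, so that $\sum_jb_j\le r$.

Take $j\in Q(A)\setminus A$ and change it to a dud. The same lottery is still worth at least $u(\rho(A)-rb_j)$ to the agent. Their actual payoff is at most $u(r-d_j(A))$, because an implemented dud occupies one of at most $r$ places. Hence
$$d_j(A)\le\min\{1,\ r-\rho(A)+rb_j\}\le1-(\rho(A)-r+1)_++rb_j.$$
Using $d_j\le1$ for $j\in A$, we get $\sum_jd_j\le|Q|\,(1-(\rho-r+1)_+)+r^2+|A|$. Substituting into (2) completes the proof. ∎

## 5 Uniform Matroids

Let $\alpha_k(\delta)$ be the delegation gap for $k$-uniform matroids on any number of elements. Throughout this section, write
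$$q(\lambda)=\Pr[\Pi_\lambda\ge k],\qquad\xi(\lambda)=\mathbb E(\Pi_\lambda-k)_+,\qquad\lambda_k(\delta)=q^{-1}(\delta).$$
Note that $\xi'=q$ and $q'(\lambda)=e^{-\lambda}\lambda^{k-1}/(k-1)!$.

**Theorem 5.1.** *For every $\eta>0$ there is $\delta_0>0$ such that, for all $k\ge1$ and $0<\delta\le\delta_0$,*
$$(1-\eta)\frac{\lambda_k(\delta)}{k}\le\alpha_k(\delta)\le(1+\eta)\frac{\lambda_k(\delta)}{k}.$$

### 5.1 Efficient Delegation with Small Discounts

The discount compensates for losing each acceptable outcome with probability $\delta$. We lower the threshold as far as this allowance permits.

**Proposition 5.2.** *Let $0<\delta<1$. Set $\lambda=\delta$ if $k=1$, and $\lambda=\min\{\lambda_k(\delta),k-1\}$ otherwise. For a $k$-uniform matroid, some deterministic mechanism that ignores the agent's values satisfies*
$$\mathrm{DEL}\ge(1-\delta)\frac\lambda k\cdot\mathbb E\max_{|S|\le k}\sum_{i\in S}Z_i.$$

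*Proof.* A sum of independent Bernoulli variables with mean at most $\lambda$ reaches $k$ with probability at most $\delta$. This follows from the union bound if $k=1$, and from Hoeffding's comparison otherwise.

Let $T$ be the smallest nonnegative number with $\sum_i\Pr[Z_i>T]\le\lambda$. To handle atoms, mark each element independently with a probability $s$ chosen below. An unmarked element is *open* if $\tau_i>T$, and its outcome is *acceptable* if $Z_i>T$. For marked elements, use weak inequalities in both definitions. If $T=0$, take $s=0$. If $T>0$, then $\sum_i\Pr[Z_i\ge T]\ge\lambda$, so we can choose $s$ to make the expected number of acceptable outcomes exactly $\lambda$.

The principal announces the marks and accepts any set of at most $k$ acceptable outcomes. One best response probes exactly the open elements and proposes the agent's favorite $k$ acceptable outcomes, or all of them if there are fewer. By the tie-breaking rule, it suffices to analyze this response.

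An acceptable outcome of $i$ is implemented whenever fewer than $k$ other outcomes are acceptable. This event has probability at least $1-\delta$, independently of the mark and value of $i$. Averaging over the marks, the principal earns at least
$$(1-\delta)\sum_i\mathbb E\big[X_i\mathbf 1[i\text{ acceptable}]-c_i\mathbf 1[i\text{ open}]\big]=(1-\delta)\Big(\lambda T+\sum_i\mathbb E(Z_i-T)_+\Big).$$
The equality holds because $\mathbb E(X_i-T)_+-c_i=\mathbb E(Z_i-T)_+$ when $\tau_i\ge T$, and $(Z_i-T)_+=0$ when $\tau_i\le T$.

Since $\lambda\le k$ and $\max_{|S|\le k}\sum_{i\in S}Z_i\le kT+\sum_i(Z_i-T)_+$, the claimed bound holds on average over the marks. For each marking, our lower bound does not involve the agent's values. Fix a marking that maximizes it. ∎

This gives the first inequality of Theorem 5.1. For $k=1$, we have $\lambda_1(\delta)=-\ln(1-\delta)\sim\delta$. For $k\ge2$, the probabilities $\Pr[\Pi_{k-1}\ge k]$ are positive and tend to $1/2$. So for $\delta$ below an absolute constant, $\lambda_k(\delta)\le k-1$ for all $k\ge2$.

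### 5.2 Impossibility with Small Discounts

We first show that the number of successes of a monotone search is at least as dispersed as a Poisson variable, up to a small error.

**Lemma 5.3.** *Let $M:2^E\to2^E$ be increasing, and suppose that the event $j\in M(A)$ does not depend on whether $j\in A$. Put $K=|A\cap M(A)|$ and $\Lambda=p|M(A)|$.*

*(a) If $f:\mathbb Z_{\ge0}\to\mathbb R$ is convex with increments in $[0,1]$, then $\mathbb Ef(K)\ge\mathbb Ef(\Pi_{\mathbb E\Lambda})-np^2$.*

*(b) For $t>0$, we have $\mathbb E(\Lambda-t)_+\le C_t\big(\mathbb E(K-k)_++np^2\big)$, where $C_t=1+k/\xi(t)$.*

*Proof.* For (a), let $\psi=1$ and $t=\mathbb E\Lambda$. For (b), let $\psi=\mathbf 1[\Lambda\ge t]$. In both cases $\psi$ is increasing in $A$. If $j\in M(A)\setminus A$, then $K(A\cup j)\ge K(A)+1$. So for any nondecreasing $\varphi$ with values in $[0,1]$,
$$\begin{aligned}\mathbb E[\psi K\varphi(K)]&=p\sum_j\mathbb E\big[\mathbf 1[j\in M(A)]\,\psi(A\cup j)\,\varphi(K(A\cup j))\big]\\&\ge\mathbb E[(\Lambda-pK)\,\psi\,\varphi(K+1)]\\&\ge\mathbb E[\Lambda\psi\,\varphi(K+1)]-np^2.\end{aligned}\tag{3}$$
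The last expectation is at least $t\,\mathbb E[\psi\,\varphi(K+1)]$. In case (a) this is Harris's inequality, and in case (b) it holds pointwise.

For $s\in[0,1]$, let $H(s)=\mathbb E[\psi\,f(\mathrm{Bin}(K,s)+\Pi_{t(1-s)})]$, with the two summands independent given $A$. Write $\Delta f(\ell)=f(\ell+1)-f(\ell)$, and define
$$\varphi_s(0)=0,\qquad\varphi_s(\ell)=\mathbb E\,\Delta f\big(\mathrm{Bin}(\ell-1,s)+\Pi_{t(1-s)}\big)\quad(\ell\ge1).$$
By convexity, $\varphi_s$ is nondecreasing with values in $[0,1]$. Differentiating gives
$$H'(s)=\mathbb E\big[\psi\,(K\varphi_s(K)-t\varphi_s(K+1))\big]\ge-np^2.$$
Comparing $H(1)$ with $H(0)$, we get $\mathbb E[\psi f(K)]\ge\mathbb E\psi\cdot\mathbb Ef(\Pi_t)-np^2$. This proves (a).

For (b), take $f(\ell)=(\ell-k)_+$ to get $\xi(t)\,\mathbb E\psi\le\mathbb E(K-k)_++np^2$. By (3) with $\varphi=1$,
$$\mathbb E(\Lambda-t)_+\le\mathbb E[\psi\Lambda]\le\mathbb E[\psi K]+np^2\le k\,\mathbb E\psi+\mathbb E(K-k)_++np^2.$$
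Combining the last two inequalities proves (b). ∎

We now specialize the instances of Section 4 to the $k$-uniform matroid. Let $\delta'=\delta/(1-\delta)$. Given $u$ and $w$, set
$$v=1+\delta'(u+w),\qquad\text{so that}\qquad\kappa=u+w.$$
Fix $\mu>0$, put $p=\mu/n$, and let $n\to\infty$. Choose $\theta=\theta(n)$ small enough that all $O(\theta)$ terms vanish in the limit. All $o(1)$ terms in this subsection refer to this limit and are uniform over mechanisms.

Applying Lemma 4.1 to the strategy that stops after $k$ ordinary outcomes gives $\mathrm{OPT}\ge\mathbb E\min\{\Pi_\mu,k\}-o(1)$. The expectation tends to $k$ as $\mu\to\infty$. So to prove $\alpha_k(\delta)\le L/k$, it suffices to show that $\mathrm{DEL}\le L+o(1)$ for every fixed $\mu$.

**Lemma 5.4.** *For every mechanism on these instances, there is a map $M$ as in Lemma 5.3 such that*
$$\mathrm{DEL}\le v\,\mathbb E\Lambda-\mathbb E\big[u(K-k)_++\min\{u,w\Lambda\}\mathbf 1[K\ge k]\big]+o(1).\tag{4}$$

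*Proof.* Define
$$M(A)=\{j:\ a_j(W)>2\varepsilon\text{ for some }W\subseteq A\setminus j\}.$$
This map satisfies the hypotheses of Lemma 5.3. Moreover $F\le K+2n\varepsilon$, so $\mathbb EF\le\mathbb E\Lambda+o(1)$.

We claim that the agent probes nearly all of $M(A)$. If $j\in M(A)\setminus Q(A)$, then Lemma 4.2(a) and (b) give a set $W\subseteq A$ with $\sum_{i\in A\setminus W}\beta_i^{j,W}\ge1/2$. For fixed $W$, conditioned on $W\subseteq A$, this has probability at most $2kp$ by Markov's inequality. Hence
$$\Pr[j\in M\setminus Q]\le2kp\sum_{W\subseteq E}p^{|W|}\le2kpe^\mu.$$
This event does not depend on whether $j\in A$. Therefore both $\mathbb E(K-N)_+$ and $\mathbb E(\Lambda-p|Q|)_+$ are at most $2kp\mu e^\mu=o(1)$.

Since $\kappa=u+w$, Lemma 4.2(c) reads
$$\mathrm{DEL}\le v\,\mathbb EF-\mathbb E\big[u(N-\rho)+wp|Q|(\rho-k+1)_+\big]+o(1).$$
We have $\rho\le\min\{N,k\}$ and $(k-\rho)+(\rho-k+1)_+\ge1$. So the expression in brackets is at least
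$$u(N-k)_++\min\{u,wp|Q|\}\mathbf 1[N\ge k].$$
This is nondecreasing and $u$-Lipschitz in the integer $N$, and nondecreasing and $w$-Lipschitz in $p|Q|$. Replacing $(N,p|Q|)$ by $(K,\Lambda)$ therefore increases its expectation by at most $o(1)$. ∎

Our first choice of parameters has no duds and is sharp for large $k$.

**Proposition 5.5.** *Let $0<\delta<1/2$, and let $\lambda^+>0$ solve $\xi(\lambda^+)=\delta'\lambda^+$. Then $\alpha_k(\delta)\le\lambda^+/k$, even on instances with $Y_i=X_i$.*

*Proof.* The ratio $\xi(\lambda)/\lambda$ increases strictly from $0$ to $1$, so $\lambda^+$ is well defined. Strict convexity of $\xi$ gives $q(\lambda^+)>\delta'$. Take $w=0$ and $u=1/(q(\lambda^+)-\delta')$, so that $v=1+\delta'u=uq(\lambda^+)$.

By (4) and Lemma 5.3(a), $\mathrm{DEL}\le v\lambda-u\xi(\lambda)+o(1)$ with $\lambda=\mathbb E\Lambda$. The concave function $v\lambda-u\xi(\lambda)$ is maximized at $\lambda^+$, where it equals $\lambda^+$. ∎

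For small $k$, the sharp constant requires duds. Their role is that the agent crowds them out as soon as $k$ ordinary outcomes are available.

**Proposition 5.6.** *Fix $k$ and $t\in(0,1]$. For all sufficiently small $\delta>0$, we have $\alpha_k(\delta)\le\lambda_k\big((1+2t)\delta'\big)/k$.*

*Proof.* Let $\delta''=(1+2t)\delta'$ and $h^*=\lambda_k(\delta'')$. Take
$$w=\frac1{h^*q'(h^*)},\qquad u=2tw,\qquad\text{so that}\qquad v=1+\delta''w.$$
Since $hq'(h)=k\Pr[\Pi_h=k]\le kq(h)$ for all $h$, we have $v/w\le(k+1)\delta''$. For small $\delta$, it follows that $vC_t\le tw$ and $h^*\le t$.

Let $h=\mathbb E\min\{\Lambda,t\}$, which is at most both $t$ and $\mathbb E\Lambda$. Lemma 5.3(b) gives
$$v\,\mathbb E\Lambda\le vh+tw\,\mathbb E(K-k)_++o(1).$$
Harris's inequality gives $\mathbb E[\min\{u,w\Lambda\}\mathbf 1[K\ge k]]\ge wh\Pr[K\ge k]$. Substituting both into (4),
$$\begin{aligned}\mathrm{DEL}&\le vh-tw\,\mathbb E(K-k)_+-wh\Pr[K\ge k]+o(1)\\&\le vh-wh\,\mathbb E(K-k+1)_++o(1)\\&\le vh-whq(h)+o(1).\end{aligned}$$
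The last step uses Lemma 5.3(a) and $\mathbb E(\Pi_{\mathbb E\Lambda}-k+1)_+\ge q(h)$.

We have $(hq(h))''=(k+1-h)q'(h)$, so $vh-whq(h)$ is concave on $[0,t]$. Its derivative vanishes at $h^*$, where its value is $h^*$. Thus $\mathrm{DEL}\le h^*+o(1)$. ∎

*Proof of the second inequality of Theorem 5.1.* It suffices to prove it for $\eta\le1$ with $1+3\eta$ in place of $1+\eta$. Let $s=1+\eta$, $\delta\le1/4$, and $\lambda=\lambda_k(\delta)$. Instances with zero costs show that $\alpha_k(\delta)\le1$, so we may assume $s\lambda<k$. Then
$$q(s\lambda)=\int_0^\lambda s\,q'(sz)\,dz\ge s^ke^{-\eta\lambda}q(\lambda)\ge e^{k\zeta}\delta,\qquad\text{where }\zeta=\ln s-\frac\eta s>0.$$
Since $\xi(s^2\lambda)\ge(s^2-s)\lambda\,q(s\lambda)$, we obtain
$$\frac{\xi(s^2\lambda)}{s^2\lambda}\ge\frac\eta se^{k\zeta}\delta\ge2\delta\ge\delta'$$
for all $k\ge k_0$, where $k_0$ depends only on $\eta$. For such $k$ we have $\lambda^+\le s^2\lambda\le(1+3\eta)\lambda$, and Proposition 5.5 applies.

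For each of the finitely many $k<k_0$, use Proposition 5.6 with $t=\eta$. As $\delta\to0$ we have $\lambda_k(\delta)\sim(k!\,\delta)^{1/k}$. Hence $\lambda_k((1+2\eta)\delta')/\lambda_k(\delta)$ tends to $(1+2\eta)^{1/k}<1+3\eta$. ∎

### 5.3 Impossibility without Discounts

**Proposition 5.7.** *With $\delta=0$, the delegation gap for the $1$-uniform matroid on $n$ elements is exactly $1/n$.*

*Proof.* Accepting every outcome of the single element that maximizes $\mathbb EX_i-c_i=\mathbb EZ_i$ earns at least $\mathrm{OPT}/n$, by (1).

For the converse, use Section 4 with $w=0$ and $u=v$ large enough that $up^2(1-p)^n>np$. Lemma 4.1 gives $\mathrm{OPT}\ge1-(1-p)^n-O(\theta)$, and Lemma 4.2 gives
$$\mathrm{DEL}\le\mathbb E[N-u(N-\rho)-u(N-F)]+O(\theta),$$
where $N-\rho\ge0$ and $N-F\ge-n\varepsilon$. A solution containing a prize contains nothing else, so $a_j$ does not depend on $A$.

Suppose $|Q(\emptyset)|\ge2$. If some $j\in Q(\emptyset)$ has $a_j\le\varepsilon$, then $N-F\ge1-\varepsilon$ on $A=\{j\}$. Otherwise two elements $i,j$ are always probed, by Lemma 4.2(a), and $N-\rho\ge1$ on $A=\{i,j\}$. Either way, $\mathrm{DEL}\le np-up^2(1-p)^n+O(\theta)$, which is negative for small $\theta$.

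If $|Q(\emptyset)|\le1$, then $\mathbb E|Q|\le1+np$, so $\mathrm{DEL}\le p(1+np)+O(\theta)$. Letting $\theta\to0$ and then $p\to0$ gives the ratio $1/n$. ∎

## 6 General Downward-Closed Constraints

**Theorem 6.1.** *Let $0<\delta<1/2$ and $\gamma=1/2-\delta$. The delegation gap for downward-closed constraints of rank at most $r$ is at least $\delta(1-\delta)/r$ and at most $O(1/(\gamma^4r))$. The upper bound holds for identically distributed elements with three possible outcomes and $Y_i=X_i$.*

### 6.1 Delegating a Single Element

By (1), $\mathrm{OPT}\le r\,\mathbb E\max_iZ_i$. Proposition 5.2 with $k=1$ accepts only singletons and earns at least $\delta(1-\delta)\,\mathbb E\max_iZ_i$. This proves the lower bound.

### 6.2 Impossibility for Paths in a Tree

Let $E$ be the non-root vertices of the complete $8r$-ary tree of depth $r$. The feasible sets are the *chains*, meaning the subsets of root-to-leaf paths. Use the distributions of Section 4 with
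$$p=\frac1{8r},\qquad u=v=\frac1\gamma,\qquad w=0,$$
and take $\theta$ small enough that $n\varepsilon\le1$.

A principal searching alone can walk down the tree. At each vertex, they probe its children until one is ordinary and move to that child. If none is ordinary, they move to any child. Each level succeeds with probability at least $1-1/e$, so Lemma 4.1 gives $\mathrm{OPT}\ge r/2$ for small $\theta$.

Now fix a mechanism and a best response, and let
$$V(A)=\max\Big\{\sum_{j\in C}a_j(A):\ C\subseteq A\text{ is a chain}\Big\}.$$
The next lemma says that heavy chains are unlikely unless the agent finds many more elements than they contain.

The idea is that deleting one element of a chain typically makes the prizes below it unacceptable. A chain of weight $x$ therefore contributes about $x^2$ to the total influence of $F$, and so a small increase in $p$ increases $F$ substantially. However, $F\le N+1$, and the distribution of $N$ is insensitive to a small change in $p$.

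**Lemma 6.2.** *For every $x\ge1$, we have $\Pr[V\ge2x]\le18\,(6\,\mathbb EN+1)\,x^{-4/3}$.*

*Proof.* Let $m=x^{4/3}$ and $\sigma=x^{-2/3}\le1$, so that $m\sigma^2=1$ and $\sigma x^2=m$. For $s\in[0,\sigma]$, let $\Pr_s$ and $\mathbb E_s$ refer to a set $A$ that contains each element with probability $p_s=(1+s)p\le1/4$. Only the distribution of $A$ changes. The agent's strategy and the functions $a_j$ stay fixed. Define
$$G=\min\{F,m\},\qquad\Phi(s)=\mathbb E_sG,\qquad\Phi^*=6\,\mathbb EN+1.$$

*Step 1: $\Phi(s)\le\Phi^*$.* Let $\pi_s$ be the distribution, under $\Pr_s$, of the agent's transcript of probes and answers. The chain rule for relative entropy gives
$$\mathrm{KL}(\pi_0\|\pi_s)=\mathbb E|Q|\cdot\mathrm{KL}(p\|p_s)\le2s^2p\,\mathbb E|Q|=2s^2\,\mathbb EN.$$
The transcript determines $N$, and $\pi_s\le2\pi_0+2(\sqrt{\pi_s}-\sqrt{\pi_0})^2$ pointwise. Hence
$$\mathbb E_s\min\{N,m\}\le2\,\mathbb EN+4ms^2\,\mathbb EN\le6\,\mathbb EN.$$
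The claim follows from $F\le N+1$.

*Step 2: $\Pr_s[V\ge x]\ge\frac12\Pr[V\ge2x]$.* Draw $A$ with parameter $p$, and obtain $B$ by adding each remaining element with probability $sp/(1-p)\le2p$. Then $B$ has parameter $p_s$. If the chain $C$ attains $V(A)$, Lemma 4.2(b) gives
$$V(B)\ge V(A)-\sum_{j\in C}a_j(A)\sum_{i\in B\setminus A}\beta_i^{j,A}.$$
Given $A$, the subtracted term is nonnegative and has mean at most $2prV(A)=V(A)/4$. By Markov's inequality, $V(B)\ge V(A)/2$ with probability at least $1/2$.

*Step 3: $\Phi'(s)+\Phi(s)\ge\frac{x^2}4\Pr_s[V\ge x,\ F\le m]$.* For $i\in B$, let $D_i(B)$ be the sum of $a_j(B)$ over all $j\in B$ in the subtree rooted at $i$, including $i$ itself. For $i\notin A$, let
$$L_i(A)=\sum_{j\in A}a_j(A)\min\big\{1,\ \beta_i^{j,A}+\mathbf 1[i\text{ is an ancestor of }j]\big\}.$$
Then $L_i(A)\le F(A)$. Since every element has at most $r$ ancestors, we also have $\sum_{i\notin A}L_i(A)\le2rF(A)$.

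Take $i\notin A$ and $B=A\cup i$. Applying Lemma 4.2(b) to the elements of $A$ outside the subtree of $i$ gives
$$F(B)-D_i(B)\ge F(A)-L_i(A).$$
It follows that
$$\begin{aligned}G(B)&\ge\mathbf 1[F(B)\le m]\,D_i(B)+\min\{F(A)-L_i(A),\,m\}\\&\ge\mathbf 1[F(B)\le m]\,D_i(B)+G(A)\Big(1-\frac{L_i(A)}{F(A)}\Big).\end{aligned}$$
The second line uses concavity of $z\mapsto\min\{z,m\}$, and we read $0/0$ as $0$. By the Margulis–Russo formula,
$$\Phi'(s)\ge\frac p{p_s}\,\mathbb E_s\Big[\mathbf 1[F\le m]\sum_{i\in A}D_i(A)\Big]-\frac{2rp}{1-p_s}\,\Phi(s).$$
Here $p/p_s\ge1/2$ and $2rp/(1-p_s)\le1$.

Finally, let the chain $C$ attain $V(A)$. Since every $a_i$ is at most $1$,
$$\sum_{i\in A}D_i(A)\ge\sum_{\substack{i,j\in C\\ j\text{ at or below }i}}a_i(A)\,a_j(A)\ge\frac{V(A)^2}2.$$
This proves Step 3.

*Combining the steps.* By Step 1, $\Pr_s[F>m]\le\Phi^*/m$. Integrating Step 3 over $[0,\sigma]$ and using Steps 1 and 2,
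$$2\Phi^*\ge\Phi(\sigma)-\Phi(0)+\int_0^\sigma\Phi(s)\,ds\ge\frac m4\Big(\frac12\Pr[V\ge2x]-\frac{\Phi^*}m\Big).$$
Rearranging gives $\Pr[V\ge2x]\le18\Phi^*/m$. ∎

*Proof of the upper bound in Theorem 6.1.* Let $C$ be a longest chain in $A\cap Q(A)$, so that $\rho(A)\le|C|$. The elements of $C$ contribute at most $V(A)$ to $F(A)$. The other probed elements contribute at most $N(A)-|C|$, and the unprobed ones at most $n\varepsilon\le1$. Thus
$$\rho+F\le V+N+1.$$
Also $\kappa/u=(1-\delta)(2-\gamma)\ge1+\gamma$. Lemma 4.2(c) now gives
$$\mathrm{DEL}\le\frac1\gamma\big(\mathbb EV-\gamma\,\mathbb EN+1\big)+O(\theta).$$

Let $x_0=(648/\gamma)^3$. By Lemma 6.2,
$$\mathbb EV\le2x_0+2\int_{x_0}^\infty\Pr[V\ge2x]\,dx\le2x_0+108\,(6\,\mathbb EN+1)\,x_0^{-1/3}=2x_0+\gamma\,\mathbb EN+\frac\gamma6.$$
The terms in $\mathbb EN$ cancel. For small $\theta$, every mechanism therefore has $\mathrm{DEL}\le(2x_0+2)/\gamma=O(\gamma^{-4})$, while $\mathrm{OPT}\ge r/2$. ∎

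The tree has $n=\Theta((8r)^r)$ elements. In terms of $n$, the gap of these instances is $O(\log\log n/\log n)$ for each fixed $\delta<1/2$.

## 7 Open Questions

- Is there a constant gap for all downward-closed constraints when $1/2<\delta<1$? Our tree instance needs both ordinary outcomes and prizes to be individually insufficient to pay for a probe, which is possible only when $\delta<1/2$.
- What is $\alpha_k(\delta)$ at a fixed discount? Theorem 5.1 determines only its leading term as $\delta\to0$.
- Do the impossibility results extend to protocols in which the principal's coin flips are interleaved with the agent's messages and probes? Our proofs treat a single proposal followed by a single lottery.

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Improved downward-closed delegation bounds. arXiv:2611.33095, 2026.

[2] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933, 2026.

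[3] M. Armstrong and J. Vickers. A model of delegated project choice. *Econometrica*, 2010.

[4] K. Banihashem, M. Hajiaghayi, P. Krysta, and S. Shin. Delegated choice with combinatorial constraints. *EC*, 2025.

[5] C. Bechtel and S. Dughmi. Delegated stochastic probing. *ITCS*, 2021. arXiv:2010.14718.

[6] C. Bechtel, S. Dughmi, and N. Patel. Delegated Pandora's box. *EC*, 2022. arXiv:2202.10382.

[7] F. Daly. Negative dependence and stochastic orderings. arXiv:1504.06493, 2015.

[8] F. Daly, C. Lefèvre, and S. Utev. Stein's method and stochastic orderings. *Advances in Applied Probability*, 2012.

[9] V. Dewan and S. Muirhead. Upper bounds on the one-arm exponent for dependent percolation models. *Probability Theory and Related Fields*, 2023.

[10] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. *SODA*, 2017.

[11] M. Hajiaghayi, P. Krysta, M. Mahdavi, and S. Shin. Delegation with costly inspection. arXiv:2506.07162, 2025.

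[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

[13] M. Hajiaghayi, R. Kleinberg, and T. Sandholm. Automated online mechanism design and prophet inequalities. *AAAI*, 2007.

[14] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.

[15] J. Kleinberg and R. Kleinberg. Delegated search approximates efficient search. *EC*, 2018.

[16] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.

[17] S. Singla. The price of information in combinatorial optimization. *SODA*, 2018.

[18] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
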